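# Safety Controllers for Infinite Networks of Control Systems: The Exact Price of Compositionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional design sees only finite pieces of an infinite network. This paper determines how much safety is lost as a result. We consider deterministic discrete-time subsystems on the vertices of an infinite connected graph of bounded degree and asymptotic dimension $d$. Interactions have finite range, the dynamics contract in the supremum norm by a factor $\lambda<1$, and each local safe set has diameter at most one. Suppose that every ball of a sufficiently large fixed radius can be kept safe. We show that, from a suitable initial state, decentralized controllers sharing only a clock keep every subsystem within distance
$$\lambda+\lambda^2+\dots+\lambda^{\max\{d,2\}}+\varepsilon$$
of its safe set, for any prescribed $\varepsilon>0$. Over this class of networks, with all finite ranges and state dimensions allowed, the constant is optimal. This holds even for centralized controllers and for linear subsystems with finite input sets. The assume-guarantee scheme of Liu, Noroozi and Zamani has worst-case loss $\lambda/(1-\lambda)$, so it can be improved exactly when $d$ is finite. For planar graphs, the optimal constant is $\lambda+\lambda^2$.

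## 1. Introduction

Traffic networks and similar large systems are often modeled as networks of infinitely many subsystems. The purpose is to obtain designs whose local complexity does not depend on the size of the system. Liu, Noroozi and Zamani [1] constructed symbolic models for such networks under incremental stability and a small-gain condition. They also gave a decentralized synthesis scheme, in which each subsystem enforces its own safety specification against every safe behavior of its neighbors.

That scheme is sound, but it may fail on a network that can be kept safe. A natural remedy is to synthesize controllers for large finite truncations and then compose them. Overlapping truncations may, however, choose incompatible behaviors. This paper asks how much of the resulting loss is unavoidable.

We measure the loss by the largest distance from a subsystem's state to its safe set, with the safe sets normalized to diameter at most one. For deterministic networks with contraction factor $\lambda\in(0,1)$, put
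$$\theta_K:=\sum_{m=1}^{K}\lambda^m,\qquad \theta_\infty:=\frac{\lambda}{1-\lambda}.$$
The worst-case loss of the scheme in [1] is $\theta_\infty$ (Proposition 4). Fix an infinite connected graph of bounded degree and asymptotic dimension $d$, and consider all such networks of finite range on it. Our main result (Theorem 11) is that the best guarantee obtainable from truncations of bounded radius is exactly $\theta_{\max\{d,2\}}$. Thus the line, trees and the plane have the same constant, and each further dimension adds one term.

The upper bound uses open-loop controllers with a common clock and a chosen initial state. The lower bound uses linear subsystems with finite input sets, whose state dimension grows with the truncation radius. It also constrains designs that need only work on globally safe networks. This holds for open-loop designs on every graph, and for designs with local feedback when $d\ge2$ (Corollary 12).

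The main difficulty is the upper bound. If each region follows its own local solution, errors accumulate across a fixed boundary and can reach $\theta_\infty$. The boundaries therefore have to move faster than the interactions propagate. Rotating through the $d+1$ color classes of a suitable cover gives $\theta_{d+1}$. We show that a topological obstruction to removing the last term vanishes when $d\ge2$. On the line, that term cannot be removed.

**Related Works.** Assume-guarantee synthesis and its conservatism are studied in [2, 3, 4], among others. Langbort and Delvenne [5] and Farokhi, Langbort and Johansson [6] obtain sharp competitive ratios for linear quadratic design from limited model information. For linear quadratic control, local controllers can approach the centralized cost under suitable hypotheses; see [7] for a recent result. In our setting the inputs may be discrete, and the loss does not vanish as the radius grows.

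Asymptotic dimension is due to Gromov [8]; see [9] for the case of graphs. Composing local solutions along a colored cover is a known technique in distributed computing. It gives approximation guarantees in terms of asymptotic dimension [10, 11] and nearly tight bounds for approximate coloring [12]. Testing a local algorithm on a locally feasible but globally infeasible instance goes back to Linial [13] and is also used in [12]. Those works concern static problems.

The word spaces in Section 3.2 are versions of the constructions of James [14] and Adams [15]. Their use here was suggested by the cyclic model of the free loop space [16]. Our proofs need only standard algebraic topology [17]. We know of no earlier result that determines the loss of compositional safety synthesis from the geometry of the network.

## 2. Preliminaries

*Notation:* We write $|\cdot|$ for the infinity norm. Throughout, $G$ is an infinite connected graph of bounded degree, with vertex set $V$, graph distance $\operatorname{dist}$ and closed balls $B(v,r)$. The number of *changes* in a finite sequence is the number of adjacent pairs with different entries.

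### 2.1. Infinite networks

A network $\Sigma$ on $G$ consists of subsystems
$$x_i(k+1)=f_i\big(x_i(k),u_i(k),w_i(k)\big),\qquad w_i=(x_j)_{j\in\mathcal N_i},\qquad i\in V,\tag{1}$$
with $x_i\in\mathbb R^{n_i}$ and $u_i\in U_i$. Each subsystem has a nonempty safe set $S_i\subset\mathbb R^{n_i}$ of diameter at most one. The network has *range* $s\ge1$ if $\mathcal N_i\subseteq B(i,s)\setminus\{i\}$ for all $i$.

**Definition 1.** The network is *$\lambda$-contracting*, where $0<\lambda<1$, if
$$|f_i(x,u,w)-f_i(x',u,w')|\le\lambda\max\{|x-x'|,|w-w'|\}\tag{2}$$
for all $i$ and all arguments. The *violation* of a trajectory is
$$\sup_{i\in V,\;k\ge0}\ \inf_{y\in S_i}|x_i(k)-y|.$$
The network is *safe* if it has a trajectory with $x_i(k)\in S_i$ for all $i$ and $k$.

Condition (2) holds if $|x_i-x_i'|$ is a $\delta$-ISS Lyapunov function in the sense of [1], with linear gains satisfying $\kappa_i+\rho_{w_i}\le\lambda$. The gains $\rho_{w_i}/(1-\kappa_i)$ in the small-gain condition of [1] are then at most $\lambda$.

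**Definition 2.** Let $F\subset V$ be finite. A *safe trajectory of the truncation to $F$* consists of inputs $\mu_i(k)\in U_i$ for $i\in F$, and states $\xi_j(k)\in S_j$ for $j\in F\cup\bigcup_{i\in F}\mathcal N_i$, such that (1) holds for all $i\in F$ and $k\ge0$. The network is *$r$-locally safe* if the truncation to every ball $B(v,r)$ has a safe trajectory.

A safe network is $r$-locally safe for every $r$.

### 2.2. Asymptotic dimension

An *$s$-component* of $Y\subseteq V$ is a maximal subset of $Y$ whose points can be joined within $Y$ by steps of length at most $s$.

**Definition 3.** The *asymptotic dimension* of $G$ is the least integer $d$ with the following property. For every $s$, the set $V$ can be partitioned into $d+1$ possibly empty sets whose $s$-components have uniformly bounded diameter in $G$. If no such integer exists, $d=\infty$.

The grid $\mathbb Z^n$ has asymptotic dimension $n$, and a graph containing a family of expanders has $d=\infty$ (see [9, Section 1.2]). Every graph excluding a fixed finite minor has $d\le2$ [9, Corollary 1.3]. In particular, this holds for planar graphs.

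### 2.3. Assume-guarantee safety controllers

In [1], a local safety controller for a set $S_i'$ is a set-valued map $C_i$ from states to inputs, with $\operatorname{dom}C_i\subseteq S_i'$. It must satisfy $f_i(x,u,w)\in\operatorname{dom}C_i$ whenever $x\in\operatorname{dom}C_i$, $u\in C_i(x)$ and $w\in\prod_{j\in\mathcal N_i}S_j'$. The following observation is our baseline.

**Proposition 4.** *Let $S_i^\theta$ be the set of points at distance at most $\theta$ from $S_i$.*

*(i) Every $0$-locally safe $\lambda$-contracting network has local safety controllers with nonempty domains for the sets $S_i^{\theta_\infty}$.*

*(ii) There is a safe $\lambda$-contracting network of range $2$ on $G$ for which no $\theta<\theta_\infty$ has this property. This remains true if $w$ is restricted to $\prod_j\operatorname{dom}C_j$.*

*Proof.* For (i), take a safe trajectory $(\xi,\mu)$ of the truncation to $\{i\}$, and put
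$$C_i(x)=\{\mu_i(k):k\ge0,\ |x-\xi_i(k)|\le\theta_\infty\}.$$
If $|x-\xi_i(k)|\le\theta_\infty$ and the input is $\mu_i(k)$, then (2) puts the successor within $\lambda(1+\theta_\infty)=\theta_\infty$ of $\xi_i(k+1)$.

For (ii), let $\mathcal N_i=B(i,2)\setminus\{i\}$. Give subsystem $i$ one coordinate $x_{ij}$ for each $j\in\mathcal N_i$, with
$$x_{ij}^+=\lambda x_{ji}+u_i,\qquad u_i\in\{1,-\lambda\},$$
and let $S_i$ be the unit cube. All coordinates can alternate together between $0$ and $1$, so the network is safe.

Suppose that local safety controllers with nonempty domains exist. Since $f_i$ does not depend on $x_i$, there are constant inputs that keep $\prod_i\operatorname{dom}C_i$ invariant. Among three mutually neighboring subsystems, two, say $i$ and $j$, use the same constant $u$. Then $x_{ij}(k)\to u/(1-\lambda)$, which is at distance $\theta_\infty$ from $[0,1]$. ∎

## 3. Compositional Construction of Safety Controllers

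In this section, we first reduce the composition of local solutions to a scheduling problem. We then solve that problem on a model parameter space.

### 3.1. Composition of local trajectories

Let $\Sigma$ be $\lambda$-contracting with range $s$. Let $(F_\pi)_{\pi\in\Pi}$ be finite subsets of $V$ whose truncations have safe trajectories $(\xi^\pi,\mu^\pi)$. A *schedule* is a map $\sigma:V\times\mathbb Z\to\Pi$ with $i\in F_{\sigma(i,k)}$ for all $i,k$. It defines an initial state and inputs by
$$x_i(0)=\xi_i^{\sigma(i,-1)}(0),\qquad u_i(k)=\mu_i^{\sigma(i,k)}(k).\tag{3}$$
A *causal path of length $W$* is a sequence $(v_l,k+l)$, $0\le l\le W$, with $\operatorname{dist}(v_l,v_{l+1})\le s$.

**Theorem 5.** *The violation under (3) is at most $\theta_\infty$. If $\sigma$ changes at most $D$ times along every causal path of length $W$, then the violation is at most $\theta_D+\lambda^{W+1}/(1-\lambda)$.*

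*Proof.* For $k\ge-1$, put $e_i(k)=|x_i(k+1)-\xi_i^{\sigma(i,k)}(k+1)|$. Then $e_i(-1)=0$, and the violation is at most $\sup_{i,k}e_i(k)$. Two points of $S_j$ are at distance at most one. Hence (2) gives, for $k\ge0$,
$$e_i(k)\le\lambda\max_{j\in\mathcal N_i\cup\{i\}}\Big(e_j(k-1)+\mathbf 1\big[\sigma(j,k-1)\ne\sigma(i,k)\big]\Big).\tag{4}$$
Following maximizers backwards, we obtain a causal path ending at $(i,k)$ with
$$e_i(k)\le\sum_{m=1}^{k+1}\lambda^mb_m.$$
Here $b_m\in\{0,1\}$ indicates a change at the $m$-th step from the end. This proves the first claim. Under the additional hypothesis, at most $D$ of the $b_m$ with $m\le W$ are nonzero, which proves the second. ∎

### 3.2. Spaces of words

Fix an integer $D\ge2$ and the set of labels $A=\{0,\dots,D\}$. For nonempty $J\subseteq A$, let $\Omega_J$ be the set of finite words in the letters $(a,t)\in J\times[0,1]$, where letters of weight $t=0$ may be inserted or deleted freely. Call a letter *long* if $t=1$ and *free* if $0<t<1$.

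The set $\Omega_J$ is a countable CW complex. A cell is specified by a sequence of labels, each marked long or free. Its coordinates are the free weights, in their order of appearance. For an $n$-cell $e$,
$$\partial e=\sum_{m=1}^n(-1)^m(e_m^0-e_m^1),\tag{5}$$
where $e_m^t$ is obtained by setting the $m$-th free weight to $t$. Concatenation is continuous, and scaling all weights to zero contracts $\Omega_J$.

Given $a,b\in J$, we read each word with a long *end letter* $a$ placed before it and a long end letter $b$ placed after it. A *run* is the segment from one long letter to the next, both included. The word is *admissible* if the labels in every run change at most $D$ times. The admissible words form a subcomplex $C_J(a,b)\subseteq\Omega_J$.

A run with $n$ free letters has at most $n+1$ changes. Thus $C_J(a,b)$ contains the $(D-1)$-skeleton of $\Omega_J$, and so it is $(D-2)$-connected. In particular, it is connected.

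Let $L_n(J)$ be the free abelian group on the tuples $(a_0,\dots,a_n)\in J^{n+1}$, modulo those with two equal adjacent entries. With the usual alternating boundary, $L(J)$ is the normalized ordered chain complex of the simplex on $J$. It is therefore exact in positive degrees. Write $Z_D(J)$ for its group of $D$-cycles.

For a cell $e$ of dimension $n\ge1$, define $\beta e\in L_{n+1}(J)$ as follows. If all free letters lie in one run, $\beta e$ is the tuple of labels of that run. Otherwise $\beta e=0$. Note that a $D$-cell $e$ is admissible exactly when $\beta e=0$.

**Lemma 6.** *(i) The map $\beta$ induces an isomorphism $H_{D-1}(C_J(a,b))\to Z_D(J)$.*

*(ii) Every class in $H_{D-1}(C_J(a,b))$ is represented by a map from $S^{D-1}$.*

*(iii) Every null-homologous map $S^{D-1}\to C_J(a,a)$ is null-homotopic.*

*Proof.* First we check that $\beta\partial e=\partial\beta e$ for cells of dimension $n\ge2$.

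Suppose that the free letters lie in one run, with labels $(a_0,\dots,a_{n+1})$. Then $\beta e_m^0$ is this tuple with $a_m$ omitted. The term $\beta e_m^1$ vanishes unless $m=1$ or $m=n$, in which case it omits $a_0$ or $a_{n+1}$, respectively. The signs in (5) give $\partial\beta e$.

Suppose instead that several runs contain free letters. Then $\beta e_m^0$ or $\beta e_m^1$ can be nonzero only if the $m$-th free letter is the only one in its run. In that case the two are equal and cancel.

Put $C=C_J(a,b)$. Since $\Omega_J$ is contractible, each cellular $(D-1)$-cycle of $C$ is $\partial c$ for a $D$-chain $c$ of $\Omega_J$. Its image is $\partial\beta c$, and $\beta$ vanishes on admissible $D$-cells. Hence the induced map is well defined. It is onto, because $L(J)$ is exact in positive degrees and every tuple with at least three entries occurs as a run.

For injectivity, we claim that for an inadmissible $D$-cell $e$, the class $[\partial e]\in H_{D-1}(C)$ depends only on $\beta e$. Let $e'$ be obtained from $e$ by inserting one long letter in either of two ways:

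- outside the run that contains the free letters;
- directly beside an end letter that belongs to this run, with the label of that end letter.

Making the new letter free gives a $(D+1)$-cell. Its boundary is $\pm(e-e')$ plus admissible cells. In the first case this uses $D\ge2$, and in the second it uses the repeated label. Applying $\partial$ gives $[\partial e]=[\partial e']$. These moves and their inverses connect $e$ to the cell whose word is exactly its run, including both long letters. This proves the claim.

There is consequently a homomorphism $\alpha:L_{D+1}(J)\to H_{D-1}(C)$ with $[\partial c]=\alpha(\beta c)$ for every $D$-chain $c$. Suppose that $\beta\partial c=0$. Then $\beta c$ is a cycle, so $\beta c=\partial\beta c'=\beta\partial c'$ for some $(D+1)$-chain $c'$. Hence $[\partial c]=[\partial\partial c']=0$, which proves (i).

Statement (ii), and statement (iii) for $D\ge3$, follow from the Hurewicz theorem. For $D=2$ it remains to show that $\pi_1(C_J(a,a))$ is abelian. Consider the product $(x,y)\mapsto x\,(a,1)\,y$ on $C_J(a,a)$. Multiplication by the empty word on either side is homotopic to the identity, by shrinking the added letter. The two multiplications therefore induce isomorphisms of fundamental groups, and their images commute. This proves (iii). ∎

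### 3.3. Construction of periodic schedules

Our parameter space is
$$P=\{p\in[0,1]^A:\max_jp_j=1\}.$$
It is a topological $D$-ball, made of the cubes $Q_j=\{p\in P:p_j=1\}$. Its $(D-1)$-cubes are of two kinds:

- $Q_{ij}=Q_i\cap Q_j$ for $i<j$, which is shared by two $D$-cubes;
- $R_{jk}=Q_j\cap\{p_k=0\}$ for $k\ne j$, which is a face of $Q_j$ only.

For $i<j$, put $m_{ij}(p)=(i+1,p_{i+1})\cdots(j-1,p_{j-1})$. This word has at most $D-1$ letters.

**Lemma 7.** *There are continuous maps $g_j:Q_j\to C_A(j,j)$, $j\in A$, with the following properties.*

*(i) If $p_k=0$, then $g_j(p)$ contains no letter of positive weight with label $k$.*

*(ii) For $p\in Q_{ij}$ there is a word $g_{ij}(p)$ such that*
$$g_i(p)=m_{ij}(p)\,(j,1)\,g_{ij}(p),\qquad g_j(p)=g_{ij}(p)\,(i,1)\,m_{ij}(p).\tag{6}$$

*Proof.* We start on the boundaries $\partial Q_j$ with the cyclic words
$$g_j(p)=(j+1,p_{j+1})\cdots(D,p_D)\,(0,p_0)\cdots(j-1,p_{j-1}).\tag{7}$$
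On $\partial Q_j$ these have at most $D-1$ free letters, so they are admissible. They satisfy (i) and (ii), with $g_{ij}$ a continuous map into $C_A(j,i)$.

Orient the cubes $Q_j$ consistently with an orientation of $P$. Let $z_j\in Z_D(A)$ be the homology class of $g_j|_{\partial Q_j}$, identified through Lemma 6(i). We will make every $z_j$ vanish by two kinds of modification. Both take place in the interiors of $(D-1)$-cubes and preserve (i) and (ii).

*Modification on $R_{jk}$.* Here $g_j$ takes values in the connected space $C_{A\setminus\{k\}}(j,j)$. By Lemma 6(i) and (ii), we can alter it within that space, keeping its boundary values, so as to add any prescribed $y\in Z_D(A\setminus\{k\})$ to $z_j$.

*Modification on $Q_{ij}$.* Alter $g_{ij}$ within $C_A(j,i)$, keeping its boundary values. By Lemma 6, the sphere formed by the new and old maps can have any prescribed class $y\in Z_D(A)$. Redefine $g_i$ and $g_j$ by (6); the resulting words are admissible.

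The corresponding spheres for $g_i$ and $g_j$ also have class $y$. To see this, scale the weights of $m_{ij}$ to zero, which is a homotopy through admissible words. What remains is the fixed prefix $(j,1)$ or the fixed suffix $(i,1)$, and neither changes $\beta$. The cubes $Q_i$ and $Q_j$ induce opposite orientations on $Q_{ij}$. So, with a suitable orientation of the sphere, the modification adds $y$ to $z_i$ and $-y$ to $z_j$.

Now consider $z=\sum_jz_j$ for the initial maps (7), which send each face onto a cell. The two contributions of $Q_{ij}$ cancel. Indeed, either both are zero, or both come from the same run, with its coordinates in the same order and opposite induced orientations. Only the faces $R_{jk}$ remain. Hence $z$ is a cycle of the subcomplex
$$\sum_{k\in A}L(A\setminus\{k\}).$$
This is the normalized ordered chain complex of the boundary of the $D$-simplex. That boundary is a $(D-1)$-sphere, so its homology in degree $D$ is zero. Therefore
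$$z=\sum_{k\in A}\partial y_k,\qquad y_k\in L_{D+1}(A\setminus\{k\}).$$

For each $k$, add $-\partial y_k$ on one face $R_{jk}$. We then have $\sum_jz_j=0$. Next, for $j=1,\dots,D$, use $Q_{0j}$ to transfer $z_j$ to $z_0$. Now all the $z_j$ vanish.

By Lemma 6(iii), each $g_j$ extends from $\partial Q_j$ to a map $Q_j\to C_A(j,j)$. Properties (i) and (ii) impose no condition in the interior of $Q_j$. ∎

The next theorem turns these words into schedules.

**Theorem 8.** *Let $D\ge2$ and $W\ge1$ be integers. There are $T\in\mathbb N$, $\eta>0$ and a map $c:P\times\mathbb Z\to A$, of period $T$ in its second argument, such that:*

*(i) $c(p,k)=j$ implies $p_j>0$;*

*(ii) if $p^0,\dots,p^W\in P$ are pairwise within distance $\eta$ and $k\in\mathbb Z$, then the sequence $c(p^l,k+l)$, $0\le l\le W$, changes at most $D$ times.*

*Proof.* For $p\in Q_j$, repeat the word $(j,1)\,g_j(p)$ periodically. Give a letter of weight $t$ the duration $\psi(t)/\Lambda(p)$. Here $\psi(t)=\max\{0,2t-1\}$, and $\Lambda(p)\ge1$ is chosen so that one period has duration one. Lay the letters along $\mathbb R$ as half-open intervals, with the displayed letter $(j,1)$ starting at time
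$$\sum_{k<j}\psi(p_k)/\Lambda(p).$$
By (6), the prescriptions from $Q_i$ and $Q_j$ agree on $Q_{ij}$. We obtain a map $\tilde c:P\times\mathbb R\to A$ of period one. By Lemma 7(i), it takes the value $j$ only where $p_j>0$.

We next describe $\tilde c$ near a fixed point $p^\circ$. Let $(a_n,t_n)_{n\in\mathbb Z}$ be the letters of positive weight in its periodic word. Choose $\zeta>0$ smaller than $1/4$ and than every $t_n/2$.

Consider the words that, after deletion of all letters of weight below $\zeta$, have the same labels as $g_j(p^\circ)$ and weights at distance less than $\zeta$ from those of $g_j(p^\circ)$. This set is open in $\Omega_A$, because its preimage in each characteristic cube is a union of relatively open boxes. The retained weights are continuous on it, and the deleted letters have duration zero. By (6), these descriptions match across the cubes that contain $p^\circ$.

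Thus $p^\circ$ has a compact neighborhood $O$ and continuous functions $\tau_n\le\tau_{n+1}$ on $O$ such that
$$\tilde c(p,t)=a_n\quad\text{for }\tau_n(p)\le t<\tau_{n+1}(p),\ p\in O.$$
Up to integer shifts, there are only finitely many functions $\tau_n$. Moreover, there is $\delta>0$ such that $\tau_{n+1}-\tau_n\ge\delta$ on $O$ whenever $t_n=1$.

Cover $P$ by the interiors of finitely many such neighborhoods, and take a common $\delta$. Choose $T\ge(W+1)/\delta$. Then choose $\eta$ so small that every set of diameter at most $\eta$ lies in one of the neighborhoods, and each associated $\tau_n$ varies by at most $1/T$ on that set. Put $c(p,k)=\tilde c(p,k/T)$. Property (i) holds.

For (ii), define $n_l$ by
$$\tau_{n_l}(p^l)\le\frac{k+l}{T}<\tau_{n_l+1}(p^l).$$
Since $\tau_{n_l}(p^{l+1})\le\tau_{n_l}(p^l)+1/T\le(k+l+1)/T$, the indices $n_l$ are nondecreasing. If $n_0<n<n_W$, then
$$\tau_n(p^0)>\frac kT,\qquad \tau_{n+1}(p^0)\le\tau_{n+1}(p^W)+\frac1T\le\frac{k+W+1}{T}.$$
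Hence $\tau_{n+1}(p^0)-\tau_n(p^0)<\delta$, and letter $n$ is not long at $p^\circ$. All the indices $n_l$ therefore lie in one run of the word at $p^\circ$. Their labels form a subsequence of that run, with repetitions, and so change at most $D$ times. ∎

## 4. Compositionality Result

In this section, $d$ is the asymptotic dimension of $G$ and $D=\max\{d,2\}$, possibly infinite.

### 4.1. Upper bound

**Theorem 9.** *For every $\lambda\in(0,1)$, range $s$ and $\varepsilon>0$, there is $r$ with the following property. Every $r$-locally safe $\lambda$-contracting network of range $s$ on $G$ has a trajectory of the form (3) with violation at most $\theta_D+\varepsilon$. The schedule is periodic, uses only balls of radius $r$, and depends only on $G,\lambda,s,\varepsilon$.*

*Proof.* If $d=\infty$, take $r=0$, $F_i=\{i\}$ and $\sigma(i,k)=i$, and apply Theorem 5.

Suppose that $d<\infty$. Choose $W\ge1$ with $\lambda^{W+1}/(1-\lambda)\le\varepsilon$. Take $c$ and $\eta$ from Theorem 8, and an integer $M\ge sW/\eta$. Partition $V$ into $V_0,\dots,V_D$ so that all $(2M+s)$-components of these sets have diameter at most some integer $R$. Define
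$$p_j(v)=\max\{0,\,1-\operatorname{dist}(v,V_j)/M\},$$
with $p_j=0$ if $V_j$ is empty. Then $p(v)\in P$ and $|p(v)-p(v')|\le\operatorname{dist}(v,v')/M$.

Let $\Pi$ be the set of all these components, and let $r=R+M$. For each $\pi\in\Pi$, let $F_\pi$ be a ball of radius $r$ centered at a point of $\pi$.

If $p_j(v)>0$, there is exactly one component $\pi_j(v)$ of $V_j$ at distance less than $M$ from $v$, and $v\in F_{\pi_j(v)}$. If also $p_j(v')>0$ and $\operatorname{dist}(v,v')\le s$, then $\pi_j(v')=\pi_j(v)$. By Theorem 8(i), we can therefore define a schedule by
$$\sigma(v,k)=\pi_{c(p(v),k)}(v).$$
Along a causal path, $\sigma$ changes only when $c$ does. On a path of length $W$, the points $p(v_l)$ are pairwise within distance $sW/M\le\eta$. Theorem 8(ii) allows at most $D$ changes, and Theorem 5 completes the proof. ∎

*Remark.* The local trajectories may be taken from finite symbolic models such as those of [1]. If they satisfy (1) only up to an error $\eta^x$ per step, then (4) gains the term $\eta^x$, and the bound grows by $\eta^x/(1-\lambda)$. A finite model with a safe trajectory has a periodic one. With that choice, each controller needs only a finite counter. Starting from a different initial state adds, by (2), an error that decays as $\lambda^k$ times the initial difference. ⋄

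### 4.2. Lower bound

**Theorem 10.** *Let $\lambda\in(0,1)$, and let $K$ be an integer with $1\le K\le D$. There is a range $s$ such that, for every integer $\ell\ge0$, some $\ell$-locally safe $\lambda$-contracting network of range $s$ on $G$ has only trajectories with violation at least $\theta_K$.*

*The network is strongly connected. Its subsystems are linear, with nonnegative coupling matrices, finite sets of additive inputs, and unit cubes as safe sets. If $K\le2$, one can take $s=1$.*

*Proof.* If $K\le2$, take any $s\ge1$; when also $K\le d$, we may alternatively use the following choice. If $K\le d$, Definition 3 provides $s$ such that $V$ cannot be covered by $K$ sets whose $s$-components have uniformly bounded diameter. These two cases cover every $K\le D$.

*The network.* Put $\mathcal N_i=B(i,s)\setminus\{i\}$ and $U_i=B(i,\ell)$, so that an input is the name of a nearby vertex. Subsystem $i$ has one coordinate $x_q$ for each sequence
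$$q=(i_0,a_0;\,i_1,a_1;\,\dots;\,i_m,a_m),\qquad 0\le m\le K,$$
with $i_0=i$, $i_{l+1}\in\mathcal N_{i_l}$ and $a_l\in U_{i_l}$. For $u\in V$, put $\chi_q(u)=\mathbf 1[u=a_0]$. If $m\ge1$, deleting the first pair of $q$ gives a sequence $q'$, which indexes a coordinate of the neighbor $i_1$. The dynamics are
$$x_q^+=\begin{cases}\chi_q(u_i),&m=0,\\ \lambda x_{q'}+\chi_q(u_i)-\lambda\chi_{q'}(u_i),&m\ge1.\end{cases}\tag{8}$$
Let $S_i=[0,1]^{n_i}$. This network $\Sigma$ is $\lambda$-contracting and has the stated form.

For $z\in V$, let $\Sigma^z$ be obtained by adding the input $z$ to every $U_i$, with the same coordinates and the same formula (8). It has the safe equilibrium $x_q=\chi_q(z)$, with $u_i=z$ for all $i$. It coincides with $\Sigma$ on $B(z,\ell)$. Hence $\Sigma$ is $\ell$-locally safe.

*Alternating paths.* Fix any inputs for $\Sigma$. Call a causal path $(v_l,t+l)_{0\le l\le K}$, with $t\ge0$, *alternating* if consecutive vertices are distinct and the inputs $a_l=u_{v_l}(t+l)$ change at every step. Given such a path, put
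$$q_l=(v_l,a_l;\,v_{l-1},a_{l-1};\,\dots;\,v_0,a_0).$$
Then (8) gives $x_{q_0}(t+1)=1$ and $x_{q_l}(t+l+1)=1+\lambda x_{q_{l-1}}(t+l)$. Consequently
$$x_{q_K}(t+K+1)=1+\theta_K,\tag{9}$$
whatever the initial state. It remains to find an alternating path.

*The case $K\le2$.* It suffices to find an alternating path of length two. Suppose that there is none. Let $v,w$ be adjacent and $t\ge1$. The path $(w,t-1),(v,t),(w,t+1)$ is not alternating, so $w$ uses the input $u_v(t)$ at time $t-1$ or at time $t+1$.

Apply this repeatedly along a geodesic of length $2\ell+1$, starting at time $2\ell+1$. The two ends of the geodesic then use a common input. This is impossible, because their input sets are disjoint.

*The case $K\le d$.* Put $Y_0=V$ and
$$Y_{t+1}=\{v:\ u_v(t+1)\ne u_w(t)\text{ for some }w\in Y_t\cap\mathcal N_v\}.$$
If $Y_K\ne\varnothing$, there is an alternating path starting at time zero. Otherwise, the $K$ sets $Y_t\setminus Y_{t+1}$, $0\le t<K$, cover $V$.

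Let $w_0,w_1,w_2,\dots$ be a walk in $Y_t\setminus Y_{t+1}$ with $w_{n+1}\in\mathcal N_{w_n}$. The definition of $Y_{t+1}$ gives
$$u_{w_n}(t)=u_{w_{n+1}}(t+1)=u_{w_{n+2}}(t).$$
All even-numbered vertices of the walk thus use the same input at time $t$, so they lie in one ball of radius $\ell$. Every $s$-component of $Y_t\setminus Y_{t+1}$ therefore has diameter at most $2\ell+s$. This contradicts the choice of $s$. ∎

### 4.3. The exact constant

Let $\Theta(G,\lambda)$ be the infimum of all $\theta$ with the following property. For every $s$ there is $r$ such that each $r$-locally safe $\lambda$-contracting network of range $s$ on $G$ has a trajectory with violation at most $\theta$.

**Theorem 11.** *For every infinite connected graph $G$ of bounded degree and asymptotic dimension $d\le\infty$, and every $\lambda\in(0,1)$,*
$$\Theta(G,\lambda)=\sum_{m=1}^{\max\{d,2\}}\lambda^m.$$

*Proof.* Combine Theorems 9 and 10. Take $K=D$ if $D$ is finite, and let $K\to\infty$ otherwise. ∎

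The networks in Theorem 10 are only locally safe. We now show that a promise of global safety does not help a local designer.

An *open-loop design of radius $r$* chooses $x_i(0)$ and the signal $u_i(\cdot)$ as functions of the data $(f_j,U_j,\mathcal N_j,S_j)$, $j\in B(i,r)$. In a *feedback design of radius $r$*, the input $u_i(k)$ may be any function of $k$, of these data, and of the states in $B(i,r)$ up to time $k$. The rules may depend on $G$, $i$, $\lambda$ and the range.

**Corollary 12.** *(i) For every $s$ and $\varepsilon>0$, some open-loop design of finite radius has violation at most $\theta_D+\varepsilon$ on all safe $\lambda$-contracting networks of range $s$ on $G$.*

*(ii) For every integer $1\le K\le D$ there is $s$ such that each open-loop design of finite radius has violation at least $\theta_K$ on some safe linear $\lambda$-contracting network of range $s$ on $G$.*

*(iii) If $K\le d$, statement (ii) also holds for feedback designs.*

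*Proof.* For (i), use Theorem 9, selecting each local trajectory by a fixed rule from the data of its truncation. The resulting design has radius at most $2r+s$.

For (ii) and (iii), let the design have radius $r$. Take $\Sigma$ from Theorem 10 with $\ell=(K+2)(r+s)+Ks$. Every ball of radius $r$ in $\Sigma$ also occurs in a safe network, so the design can be run on $\Sigma$. Its inputs contain an alternating path; let $z$ be the first vertex of this path.

For an open-loop design, the inputs along the path depend only on the data in $B(z,Ks+r)$. They are therefore the same in the safe network $\Sigma^z$, and (9) holds there.

For (iii), use the case $K\le d$ of the proof of Theorem 10, in which the path starts at time zero. By induction on $k$, the state $x_i(k)$ depends only on the data in $B(i,(k+1)(r+s))$, and $u_i(k)$ only on the data in $B(i,(k+2)(r+s))$. The inputs along the path thus depend only on the data in $B(z,\ell)$. Again (9) holds in $\Sigma^z$. ∎

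## 5. Case Study

We specialize the results to road networks and compare the guarantees for the constants used in [1].

### 5.1. Planar road networks

Let $G$ be planar, so that $d\le2$. Theorem 11 gives $\Theta(G,\lambda)=\lambda+\lambda^2$. By Theorem 10, nearest-neighbor interactions already force this loss. For $\lambda=0.9$ it equals $1.71$, whereas the worst-case loss of assume-guarantee synthesis is $9$.

In this case the cancellation in Lemma 7 can be written explicitly. With a suitable orientation, the three initial classes are $\partial(0,1,2,0)$, $\partial(1,2,0,1)$ and $\partial(2,0,1,2)$. Direct expansion gives
$$\partial\big[(0,1,2,0)+(1,2,0,1)+(2,0,1,2)\big]=\partial\big[(1,0,1,0)+(2,1,2,1)+(0,2,0,2)\big].$$
Each tuple on the left uses all three colors, and each tuple on the right uses only two. The total obstruction at a junction of three regions can thus be removed by changing the switching patterns along the three boundaries that meet there.

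### 5.2. Comparison for the traffic dynamics

The traffic model in [1] has $\kappa=17/30$ and $\rho_w=3/10$, so (2) holds with $\lambda=13/15$. If the two gains are used separately, the proof of Proposition 4(i) gives the guarantee
$$\frac{\rho_w}{1-\kappa-\rho_w}=2.25.$$
On planar graphs, Theorem 9 gives $\lambda+\lambda^2+\varepsilon=364/225+\varepsilon$, which is about $1.62$.

These numbers are guarantees over all sufficiently locally safe specifications, in units of the diameter of the safe sets. Particular specifications, including the one solved in [1], may need no enlargement at all.

## 6. Conclusion

For deterministic $\lambda$-contracting networks of finite range on an infinite connected graph of bounded degree, we determined how much global safety follows from the safety of truncations of bounded radius. The optimal constant is $\lambda+\dots+\lambda^{\max\{d,2\}}$. Clocked decentralized controllers approach it, and no centralized controller can guarantee less. The worst-case loss of the scheme in [1] is therefore optimal precisely on graphs of infinite asymptotic dimension.

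Several questions remain open. We give no numerical bound on the radius or the period in Theorem 9. The lower bound uses subsystems of growing dimension with no dependence on their own state. It therefore does not determine the constant for scalar subsystems, or for a prescribed pair $(\kappa,\rho_w)$. Finally, when $d=1$, we have not decided whether feedback designs can do better than $\lambda+\lambda^2$ on globally safe networks.
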